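# Marginalizing, conditioning and grouping in graphical models

Claude

*Autonomous unpublished manuscript*

Koster's closure theorem for MC graphs is extended to a class of graphs which is also closed under the grouping of variables into vectors, and a converse is proved. An independence model can be represented by a system of edge types in which marginalizing and conditioning are executed by composition tables if and only if it arises from a directed acyclic graph by the three operations. Conditioning can even be omitted, so every MC graph has a data generating process without selection. The number of edge types required for $n$ variables is shown to be $2^{\Theta(n\log n)}$ in the worst case.

*Keywords:* chain graph; data generating process; graphical Markov model; groups of variables; local operation; MC graph; separation; switching graph

## 1. Introduction

The variables in a statistical analysis are seldom those in terms of which the underlying process is most simply described. Some of the original variables are unobserved, some are fixed by the way the sample was selected, and the others are often treated in blocks, such as the items of a test or the measurements taken in one region. One would like to follow each of these steps in the graph, without losing or gaining a single independence statement.

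For the first two steps this was achieved by Koster (2002, Theorems 3.13 and 4.2). His MC graphs are closed under marginalizing and conditioning, and both operations are local. A vertex is removed after pairs of edges meeting at it have been composed according to a fixed table, and the order of removal is irrelevant. Other closed classes are the ancestral graphs (Richardson and Spirtes 2002), summary graphs (Wermuth 2011), ribbonless graphs (Sadeghi 2013), chain mixed graphs (Sadeghi 2016) and $\sigma$-connection graphs (Forré and Mooij 2018). The last class contains the MC graphs and also has local operations. Lauritzen and Sadeghi (2018) unify many separation criteria by means of four types of edge; see Meek and Sadeghi (2026) for recent work in that line.

None of these classes is closed under the third step, which we call *grouping*. The usual quotient graph can lose independence statements (Parviainen and Kaski 2017; Anand *et al*. 2023; Wahl *et al*. 2024). Koster's theorem also raises two further questions. First, how far can the method of composition tables be taken? Second, what process generates an MC graph? As Koster notes, marginalizing and conditioning in a directed acyclic graph (DAG) do not produce them all.

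These three problems turn out to have one solution. We introduce *switching graphs*, which are closed under all three operations (Theorem 3.4). The main result, Theorem 4.6, says that their independence models form both

- the *largest* class to which Koster's theorem extends, in the sense of Definition 4.1, whatever edge types, tables and separation criterion are used; and
- the *smallest* class which contains the DAG models and is closed under the three operations.

Theorem 5.3 determines the size of these representations. For every model on $n$ variables, $2^{O(n\log n)}$ edge types suffice, and $2^{\Omega(n\log n)}$ may be needed even if one starts from a single Markov chain.

Section 2 defines switching graphs, and Section 3 proves closure by adapting Koster's argument. The principal new work is the converse in Section 4 and the bounds in Section 5. Section 6 translates the results to probability distributions, and Section 7 discusses related ideas and limitations.

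## 2. Switching graphs

We first describe the three operations without reference to graphs.

**Convention 2.1.** *An* independence model *$J$ over a finite set $V$ is a set of statements $a\perp b\mid c$ about pairwise disjoint subsets of $V$. We always assume that $J$ is symmetric in $a$ and $b$, and that $a\perp b\mid c$ holds exactly when $i\perp j\mid c$ for all $i\in a$, $j\in b$.*

For disjoint $m,c\subseteq V$, the model $J^{m\cdot c}$ over $V\setminus(m\cup c)$ contains $a\perp b\mid d$ when $J$ contains $a\perp b\mid c\cup d$. It results from *marginalizing* over $m$ and *conditioning* on $c$. For a surjection $\varphi:V\to V'$, the model $J^\varphi$ over $V'$ contains $a\perp b\mid d$ when $J$ contains $\varphi^{-1}a\perp\varphi^{-1}b\mid\varphi^{-1}d$. It results from *grouping* by $\varphi$. Any sequence of these operations turns $J$ into a model of the form $(J^{m\cdot c})^\varphi$.

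A *mark system* is a finite set $M$ of *marks* with two symmetric relations $R_0$ and $R_1$ on $M$. A *switching graph* over it is a pair $G=(V,E)$ in which each edge is an unordered pair of *ends* $(i,p),(j,q)\in V\times M$. Self loops are allowed, and the two ends may coincide.

A *walk* is a sequence of $\ell\ge1$ edges, each with a direction of traversal, such that the $h$th edge runs from an end $(i_{h-1},p_h)$ to an end $(i_h,q_h)$. Vertices and edges may recur. The ends of the walk are $(i_0,p_1)$ and $(i_\ell,q_\ell)$. Its *turn* at the intermediate point $i_h$, $0<h<\ell$, is the pair $(q_h,p_{h+1})$. For $c\subseteq V$, the *state* $c(k)$ of a vertex $k$ is 1 if $k\in c$, and 0 otherwise.

**Definition 2.2.** *Separation for switching graphs. A walk is* open given *$c$ if its turn at each intermediate point $k$ belongs to $R_{c(k)}$. Distinct vertices $i,j\notin c$ are* separated by *$c$ if no walk between them is open given $c$. These statements define the independence model $J(G)$.*

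**Remarks 2.3.** (i) Take $M=\{\text{tail},\text{head}\}$, let $R_1$ consist of the pair (head, head), and let $R_0$ be its complement. This gives the MC graphs with Koster's separation, and hence DAGs, ancestral graphs and summary graphs. Koster discards directed and bidirected self loops, which by his Lemma 2.6 makes no difference.

(ii) Add a mark 'dot', let $R_1$ also contain the turns between a head and a dot, and let $R_0$ again be the complement. This gives the graphs of Lauritzen and Sadeghi (2018) without solid lines. They include chain graphs under the Andersson–Madigan–Perlman interpretation.

(iii) In a $\sigma$-connection graph, give the mark 'inner tail' to the tail of an arrow joining two $\sigma$-equivalent vertices. Let $R_0$ contain every pair except (head, head), and let $R_1$ contain every pair formed from heads and inner tails. This gives $\sigma$-separation.

In these examples every turn lies in $R_0\cup R_1$. A familiar effect of grouping explains why we do not require this.

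**Example 2.4.** In the DAG with arrows $1\to3$ and $4\to2$, group 3 and 4 into one variable $k$. Then $1\perp2\mid\varnothing$ and $1\perp2\mid k$, while $1\not\perp k\mid\varnothing$ and $2\not\perp k\mid\varnothing$. In a graph for this model, 1 and 2 are non-adjacent, so both are adjacent to $k$. In each of the earlier classes mentioned in Section 1, the walk $1,k,2$ is then open given $\varnothing$ or given $k$. Hence none of them represents the model.

## 3. Marginalizing, conditioning and grouping

### 3.1. Marginalizing and conditioning

To *eliminate* a vertex $k$ in state $\lambda\in\{0,1\}$, apply the following rule until it gives nothing new, and then delete $k$ and its edges:

> If there are edges from $(i,p)$ to $(k,q)$ and from $(k,q')$ to $(j,p')$ with $(q,q')\in R_\lambda$, add an edge from $(i,p)$ to $(j,p')$.

The two edges may be the same, and $i$ or $j$ may equal $k$. State 0 stands for marginalizing and state 1 for conditioning. For MC graphs this is Koster's Table 1, apart from the discarded self loops.

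**Proposition 3.1.** *Let $m$ and $c$ be disjoint subsets of $V$, and eliminate each $k\in m\cup c$ in state $c(k)$, in any order. Two ends at remaining vertices are then joined by an edge if and only if they are the ends of a walk in $G$ which is open given $c$ and has all its intermediate points in $m\cup c$.*

**Corollary 3.2.** *The resulting switching graph $G^{m\cdot c}$ does not depend on the order.*

*Proof of Proposition 3.1.* Suppose first that only $k$ is eliminated, and consider the open walks all of whose intermediate points equal $k$. Joining two of them at $k$ by a permitted turn gives another, and each is built in this way from single edges. So their pairs of ends are exactly the edges present just before $k$ is deleted.

In general, let $k$ be the last vertex eliminated, and let $H$ be the graph before that step. Cut a walk of the stated kind at its visits to $k$. By induction the pieces give edges of $H$ with the same ends. These form an open walk in $H$ whose intermediate points all equal $k$. Conversely, each edge of such a walk in $H$ can be replaced by a walk in $G$ with the same ends, which does not alter the turns at $k$. Now apply the first case to $H$. □

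### 3.2. Grouping

Let $\varphi:V\to V'$ be a surjection whose fibres have at most $\kappa$ elements. Choose $\nu:V\to\{1,\dots,\kappa\}$ injective on each fibre. The graph $G^\varphi$ on $V'$ has marks $M\times\{1,\dots,\kappa\}$, and is obtained by replacing each end $(i,p)$ by $(\varphi(i),(p,\nu(i)))$. The turn $((p,x),(q,y))$ is permitted in state $\lambda$ if $x=y$ and $(p,q)\in R_\lambda$.

The edges of $G$ and $G^\varphi$ are in one-to-one correspondence. The condition $x=y$ says that two edges meeting in $G^\varphi$ already met in $G$. This gives the following.

**Fact 3.3.** *A sequence of edges is a walk in $G^\varphi$ open given $d$ if and only if it is a walk in $G$ open given $\varphi^{-1}d$.*

With Proposition 3.1, it follows that eliminating a group in $G^\varphi$ gives the same graph as eliminating its members in $G$ and grouping afterwards, using the same $\nu$.

**Theorem 3.4.** *Let $G$ be a switching graph on $V$, let $m,c\subseteq V$ be disjoint, and let $\varphi$ be a surjection defined on $V\setminus(m\cup c)$. Then*
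$$J\big((G^{m\cdot c})^\varphi\big)=\big(J(G)^{m\cdot c}\big)^\varphi .$$
*The new graph has at most $\kappa|M|$ marks, where $\kappa$ is the size of the largest group.*

*Proof.* Let $d\subseteq V\setminus(m\cup c)$, and take a walk in $G$ between vertices outside $m\cup c$ which is open given $c\cup d$. Cut it at its intermediate points outside $m\cup c$. By Proposition 3.1 the pieces give a walk in $G^{m\cdot c}$ with the same ends, open given $d$. Replacing edges by walks gives the converse. Hence $J(G^{m\cdot c})=J(G)^{m\cdot c}$, and Fact 3.3 completes the proof. □

### 3.3. Chain graphs

Chain graphs with the Lauritzen–Wermuth–Frydenberg (LWF) interpretation need one more device. Declare some marks *terminal*, and count in Definition 2.2 only those walks whose two end marks are terminal. After grouping, $(p,x)$ is terminal if $p$ is. The correspondences between walks used above preserve end marks, so Corollary 3.2 and Theorem 3.4 remain true.

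This variant covers every graph of Lauritzen and Sadeghi (2018), including all chain mixed graphs. In their criterion a *section* is a maximal subwalk of solid lines, possibly a single vertex. It is a collider if it is bounded by two heads, or by a head and a dot. A walk connects given $c$ if the sections meeting $c$ are exactly the colliders.

To encode this, put $D=\{\text{tail},\text{head},\text{dot}\}\times\{0,1\}$. Replace each solid line $k-l$ by the edges from $(k,(x,y))$ to $(l,(y,x))$, for all $x,y\in D$. Here $x$ is meant to describe the part of the section on the side of $k$, including $k$. It gives the mark bounding that part (tail, if the walk stops there) and says whether the part meets $c$. Put $f(p)=(p,0)$ for the three old marks, and $f((x,y))=y$. A turn $(\mu,\mu')$ with $f(\mu)=(p,\varepsilon)$ and $f(\mu')=(p',\varepsilon')$ belongs to $R_\lambda$ when:

1. $\max(\varepsilon,\lambda,\varepsilon')=1$ if and only if $p$ and $p'$ bound a collider;
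2. if $\mu$ is a new mark, its first entry is $(p',\max(\varepsilon',\lambda))$, and symmetrically for $\mu'$.

The terminal marks are the three old ones and those of the form $((\text{tail},0),(p,0))$. By induction from the two ends of a section, condition 2 forces all descriptions to be correct. Condition 1 then says that the walk connects. Conversely, a connecting walk becomes open, with terminal end marks, when its lines are given their correct descriptions.

The price is that adjacent vertices may now be separated. Example 4.9 shows that LWF chain graphs cannot be handled by composition tables without paying it. From here on, all marks are terminal.

## 4. The converse of the closure theorem

### 4.1. Local calculi

We now say what it means for Koster's theorem to hold in some other class of graphs. Edge types need not be pairs of marks, and separation need not be defined by walks.

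Let $T$ be a finite set of *edge types* with an involution $\theta\mapsto\theta^-$, called reversal. A *$T$-graph* on $V$ is a set of edges $(i,\theta,j)\in V\times T\times V$, where $(i,\theta,j)$ and $(j,\theta^-,i)$ are identified. Two *tables* assign to each pair of types subsets $\theta*_0\eta$ and $\theta*_1\eta$ of $T$, possibly empty, with $(\theta*_\lambda\eta)^-=\eta^-*_\lambda\theta^-$. To eliminate $k$ in state $\lambda$, add $(i,\zeta,j)$ whenever $(i,\theta,k)$ and $(k,\eta,j)$ are edges and $\zeta\in\theta*_\lambda\eta$. Repeat this until nothing changes, and then delete $k$.

The *unrolling* $U_\pi$ of a walk $\pi=(i_0,\theta_1,i_1,\dots,\theta_\ell,i_\ell)$ is the $T$-graph with distinct vertices $x_0,\dots,x_\ell$ and edges $(x_{h-1},\theta_h,x_h)$. We call $x_h$ a *copy* of $i_h$.

**Definition 4.1.** *A* local calculus *consists of $T$, two tables, and a class $\mathcal G$ of $T$-graphs, each with an independence model $J(G)$, such that:*

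(L1) *eliminating $k$ from $G\in\mathcal G$ in state 0 or 1 gives a member of $\mathcal G$ whose model is $J(G)$ marginalized over $k$ or conditioned on $k$, respectively;*

(L2) *in a member with only two vertices, these are independent if and only if they are non-adjacent;*

(L3) *$\mathcal G$ contains the unrolling of every walk in each of its members.*

Condition (L3) is automatic if $\mathcal G$ contains all $T$-graphs. By Theorem 3.4, the switching graphs over a given mark system form a local calculus with $T=M\times M$.

By (L1) and (L2), $i\not\perp j\mid c$ holds if and only if $i$ and $j$ are adjacent after every other vertex $k$ has been eliminated in state $c(k)$. This is so *for every order of elimination*. Since edges between remaining vertices are never removed, adjacent vertices are dependent given every set.

Relative to $c\subseteq V$, define recursively which types a walk *yields*. A walk of length one yields the type of its edge. If a walk to $k$ yields $\theta$ and a walk from $k$ yields $\eta$, their concatenation yields each member of $\theta*_{c(k)}\eta$. Induction on the creation of edges gives the following.

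**Fact 4.2.** *Suppose vertices are eliminated in the states given by $c$. For each edge $(i,\theta,j)$ present at any stage, some walk from $i$ to $j$ in the original graph yields $\theta$. Its intermediate points have been eliminated or are being eliminated at that stage.*

### 4.2. Itineraries

The next notion involves only the independence model.

**Definition 4.3.** *Let $J$ be an independence model over $V$, and let $c\subseteq V$. A word $v_0v_1\cdots v_\ell$ with letters in $V$ is a $c$-*itinerary *of $J$ if the following holds. Whenever $g<h$, $v_g\ne v_h$, and neither letter belongs to $s=\{v_{g+1},\dots,v_{h-1}\}$, we have*
$$v_g\not\perp v_h\mid d\qquad\text{for all }d\subseteq V\setminus\{v_g,v_h\}\text{ with }d\cap s=c\cap s .$$

**Lemma 4.4.** *Let $G$ belong to a local calculus, and let $\pi$ be a walk in $G$, with vertices $i_0,\dots,i_\ell$, which yields some type relative to $c$. Then:*

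(i) *$x_0\not\perp x_\ell\mid\{x_h:0<h<\ell,\ i_h\in c\}$ in $J(U_\pi)$;*

(ii) *$i_0i_1\cdots i_\ell$ is a $c$-itinerary of $J(G)$.*

*Proof.* Throughout, a vertex $k$ and its copies are eliminated in state $c(k)$.

(i) We show by induction that, if $\pi$ yields $\zeta$, some order of elimination produces the edge $(x_0,\zeta,x_\ell)$. This is clear for $\ell=1$. Otherwise split $\pi$ into the two walks from which $\zeta$ was obtained. Eliminate the intermediate copies of the first, then those of the second, and finally the copy at which they meet. Any additional edges do not interfere.

(ii) Let $g,h,s$ be as in Definition 4.3, and write $s=\{k_1,k_2,\dots\}$. In $U_\pi$ eliminate $x_{g+1},\dots,x_{h-1}$, taking first the copies of $k_1$, then those of $k_2$, and so on. By Fact 4.2, each surviving new edge has its end-points in $\{x_g,x_h\}$. If $x_g$ and $x_h$ were now non-adjacent, $x_0$ and $x_\ell$ would lie in different connected components. Further eliminations cannot join components. As every order gives the same answer, this would contradict (i). So $x_g$ and $x_h$ are adjacent.

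These eliminations use only the segment $U'$ of $U_\pi$ from $x_g$ to $x_h$. The map sending each copy to its original takes edges of $U'$ to edges of $G$ of the same type. It still does so after the copies of $k_1$ have been eliminated in $U'$ and $k_1$ has been eliminated in $G$. Indeed, each composition made at a copy of $k_1$ is also made at $k_1$ before that vertex is deleted. The same applies to $k_2,k_3,\dots$ in turn.

Since $i_g,i_h\notin s$, these two vertices are adjacent in $G$ once $s$ has been eliminated. They remain adjacent whatever states are given to the other vertices, which is the required dependence. □

**Proposition 4.5.** *Suppose that, whenever $i\not\perp j\mid c$ in $J$, there is a $c$-itinerary from $i$ to $j$. Then $J$ is obtained by marginalizing and grouping from a DAG whose components are paths.*

*Proof.* For each dependence $i\not\perp j\mid c$, choose such an itinerary $v_0\cdots v_\ell$ and take new vertices $x_0,\dots,x_\ell$. Join consecutive ones by
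$$\begin{array}{ll}
x_{h-1}\to x_h & \text{if } v_{h-1}\notin c,\\
x_{h-1}\leftarrow x_h & \text{if } v_{h-1}\in c,\ v_h\notin c,\\
x_{h-1}\leftarrow y_h\to x_h & \text{if } v_{h-1},v_h\in c,
\end{array}$$
where $y_h$ is a further new vertex. An intermediate $x_h$ is a collider exactly when $v_h\in c$. Take the disjoint union of these paths and of one isolated copy of each element of $V$. Marginalize over all the $y_h$, and group the other vertices by their letters. Call the resulting model $J'$.

Every dependence of $J$ holds in $J'$, because its own path is open.

Conversely, let $u\not\perp v\mid d$ in $J'$. Then some component, built from a $c$-itinerary $v_0\cdots v_\ell$, has an open walk between $x_g$ and $x_h$, where $g<h$ and $\{v_g,v_h\}=\{u,v\}$. The walk passes straight through each vertex between them at least once. Therefore
$$v_f\in d\iff v_f\in c\qquad(g<f<h).$$
Choose $g,h$ with these properties and with $h-g$ minimal. Then neither $u$ nor $v$ occurs among $v_{g+1},\dots,v_{h-1}$. Definition 4.3 gives $u\not\perp v\mid d$ in $J$. □

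### 4.3. The characterization

**Theorem 4.6.** *For an independence model $J$, the following five statements are equivalent:*

(i) *$J$ is the model of a graph in some local calculus.*

(ii) *For each dependence $i\not\perp j\mid c$ in $J$ there is a $c$-itinerary from $i$ to $j$.*

(iii) *$J$ is obtained by marginalizing and grouping from a DAG whose components are paths.*

(iv) *$J$ is obtained from a DAG by marginalizing, conditioning and grouping.*

(v) *$J$ is the model of a switching graph.*

*Proof.* Assume (i), and let $i\not\perp j\mid c$. Eliminating all other vertices leaves an edge between $i$ and $j$. By Fact 4.2 some walk from $i$ to $j$ yields a type, and Lemma 4.4 gives (ii). Proposition 4.5 is (ii) ⇒ (iii), and (iii) ⇒ (iv) is trivial. Theorem 3.4 gives (iv) ⇒ (v) and (v) ⇒ (i). □

**Corollary 4.7.** *The model of every MC graph, and of every $\sigma$-connection graph, is that of a family of disjoint blocks of variables in a DAG, without selection.*

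**Example 4.8.** Consider the MC graph with edges $1\to3$, $2\to3$ and $3-4$ (Koster 2002, Figure 2(a)). Vertices 1 and 2 are separated by $\{4\}$ and by no other set. Each of them is separated from 4 exactly by the sets containing 3. The same model is obtained from the DAG
$$1_a\to3_a\to4_a\to3_b\to2_a,\qquad 1_b\to3_c\leftarrow2_b$$
by grouping vertices which carry the same numeral.

**Example 4.9.** The LWF chain graph $1\to3-4\leftarrow2$ satisfies
$$1\perp2\mid\varnothing,\quad 1\perp4\mid\{2,3\},\quad 2\perp3\mid\{1,4\},\quad 1\not\perp2\mid\{3,4\}.$$
Suppose a graph in a local calculus had this model. Then 2 is adjacent to neither 1 nor 3, so conditioning on 3 does not join 1 to 2. Nor can 1 and 4 be adjacent after that step, because $1\perp4\mid\{2,3\}$. Conditioning on 4 therefore leaves 1 and 2 non-adjacent, a contradiction. This argument does not use (L3). By Theorem 4.6, the model cannot be derived from a DAG even when grouping is allowed. For marginalizing and conditioning alone, see Richardson (1998).

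**Example 4.10.** Let $V=\{1,\dots,n\}$, and let $\mathcal F$ be any family of subsets of $\{3,\dots,n\}$. Consider the model whose only non-trivial statements, up to symmetry, are $1\perp2\mid c$ for $c\in\mathcal F$. For $c\notin\mathcal F$ the word $1\,3\,4\cdots n\,2$ is a $c$-itinerary. Every other dependence has an itinerary of two letters. Thus switching graphs represent at least $2^{2^{n-2}}$ models. With any fixed set of edge types there are only $2^{O(n^2)}$ graphs.

## 5. The number of edge types

Let $J$ satisfy the conditions of Theorem 4.6. Write $\tau(J)$ for the least number of edge types in (i), $\mu(J)$ for the least number of marks in (v), and $\delta(J)$ for the least number of vertices of a DAG in (iv). By Theorem 3.4,
$$\tau(J)\le\mu(J)^2\le4\,\delta(J)^2.\tag{1}$$

### 5.1. An upper bound

**Proposition 5.1.** *If $|V|=n$, a shortest $c$-itinerary between two given vertices has fewer than $3\,n!$ letters. Consequently $\delta(J)\le n^22^nn!$.*

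*Proof.* The *record* of a word is the list of its distinct letters, ordered by last occurrence, most recent first. Suppose a letter $z$ is appended to an itinerary. The new conditions in Definition 4.3 concern the letters $u$ ahead of $z$ in the record, or all its letters if $z$ is new. For each such $u$, the set $s$ consists of the letters ahead of $u$. So the record determines whether $z$ may be appended, and it also determines the next record.

If two prefixes have the same record, the letters between them can therefore be removed. The number of non-empty records is $\sum_{k=1}^n n!/(n-k)!<3\,n!$. The DAG of Proposition 4.5 can thus be chosen with at most $n+\binom n2 2^{n-2}\cdot6\,n!\le n^22^nn!$ vertices. □

A search through the records also decides, in time $2^{O(n\log n)}$, whether a given model satisfies the conditions of Theorem 4.6.

### 5.2. A lower bound

We construct a word which runs through all orderings of $r$ objects, and which no itinerary can shorten. Fix $r\ge2$. The alphabet has $13r+2$ letters:
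$$A_y,B_y,C_y,A'_y,B'_y,C'_y,O_y\ \ (1\le y\le r),\qquad \alpha_t,\beta_t,\alpha'_t,\beta'_t\ \ (1\le t\le r),\qquad \gamma_t,\gamma'_t\ \ (1\le t\le r+1).$$
For $s\subseteq\{1,\dots,r\}$ and $t=|s|$, define recursively $W(s)=F_1(s)F_2(s)\cdots F_r(s)$, where
$$F_y(s)=\begin{cases}O_y,& y\notin s,\\[2pt] A_yB_yC_y\;\alpha_t\beta_t\gamma_t\;W(s\setminus\{y\})\;\gamma'_t\beta'_t\alpha'_t\;C'_yB'_yA'_y,& y\in s.\end{cases}$$
Put
$$w=\gamma_{r+1}\,W(\{1,\dots,r\})\,\gamma'_{r+1}.$$
The recursion reaches $W(\varnothing)$ in $r!$ ways, so $w$ has at least $r!$ interior positions. Its first and last letters occur only once.

Form a directed chain on the positions of $w$, and group positions which carry the same letter. In the resulting model $J_w$, we have $u\not\perp v\mid d$ if and only if some segment of $w$ with end letters $u$ and $v$ has no letter in $d$.

A *trace* of a word $v_0\cdots v_\ell$ is a sequence of positions $p_0,\dots,p_\ell$ with $w_{p_h}=v_h$ and $|p_h-p_{h-1}|\le1$. Any three consecutive letters of $w$ are distinct. Hence a trace of a given word is determined by any one of its terms.

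**Lemma 5.2.** *Every $\varnothing$-itinerary of $J_w$ which begins with $\gamma_{r+1}$ has a trace.*

*Proof.* Call each occurrence of $\gamma_{t+1}W(s)\gamma'_{t+1}$ in the recursion, with $t=|s|$, a *block of $s$*. The letters $B_y$ and $B'_y$ alternate in $w$. Say that a position is *inside $y$* if it lies between a $B_y$ and the next $B'_y$. Put $\Gamma_t=\{\gamma_{t+1},\gamma'_{t+1},\alpha_t,\alpha'_t\}$, omitting the last two letters if $t=0$, and let $b$ be the set of all letters $\beta_t,\beta'_t$. The following statements hold in $J_w$:
$$\{A_y,A'_y,\gamma_{r+1},\gamma'_{r+1}\}\perp\{C_y,C'_y,O_y\}\mid\{B_y,B'_y\},\tag{2}$$
$$\Gamma_t\perp\Gamma_{t'}\mid b\qquad(t\ne t'),\tag{3}$$
$$\{\gamma_{t+1},\gamma'_{t+1}\}\perp\{C_y,C'_y\}\mid\{\beta_{t+1},\beta'_{t+1},B_y,B'_y\}\qquad(t<r).\tag{4}$$
For (2), the letters of the second set occur only inside $y$, and those of the first set never do. For (3), read each $\beta$ as an opening bracket and each $\beta'$ as a closing one. The letters of $\Gamma_t$ then occur only at depth $r-t$. For (4), a segment which has $\gamma_{t+1}$ or $\gamma'_{t+1}$ at one end and avoids $\beta_{t+1},\beta'_{t+1}$ stays within the block bounded by that letter. Any $C_y$ or $C'_y$ in this block lies between a $B_y$ and a $B'_y$ of the block.

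We now use induction on the length of the itinerary. Suppose $v_0\cdots v_\ell$ has a trace ending at position $p$, and that $v_0\cdots v_\ell z$ is an itinerary. We must show that $z$ is one of $w_{p-1},w_p,w_{p+1}$.

*Excluding letters.* Suppose $a\perp z\mid d$. Then $p$ cannot lie in a segment $I$ of $w$ whose two end letters are in $a$ and which has no letter in $d\cup\{z\}$. For if it did, the trace, which starts at the first position of $w$, would at some time be at an end of $I$ and stay in $I$ from then on. Let $u\in a$ be the letter at that end. After the last occurrence of $u$ in $v_0\cdots v_\ell$ there would be no letter of $d\cup\{z\}$. Definition 4.3 would give $u\not\perp z\mid d$, a contradiction.

Let the smallest block containing $p$ be a block of $s$, and put $t=|s|$. The observation has three consequences.

(a) Suppose $w_p\notin\{B_y,B'_y\}$. If $p$ is inside $y$, then $z\notin\{A_y,A'_y\}$. If not, then $z\notin\{C_y,C'_y,O_y\}$. Here use (2), with $I$ the maximal segment around $p$ avoiding $B_y,B'_y$.

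(b) If $w_p\notin b$, then $z\notin\Gamma_{t'}$ for $t'\ne t$. Here use (3), with $I$ the maximal segment around $p$ avoiding $b$. Its end letters are in $\Gamma_t$.

(c) If $y\notin s$, then $z\notin\{C_y,C'_y\}$. Here use (4), with $I$ the block itself.

*Identifying the next letter.* Assume $z\ne w_p$. Consecutive distinct letters of an itinerary are dependent given all other letters. So $w_pz$ or $zw_p$ occurs somewhere in $w$. Suppose that $w_pz$ does. The successor of a letter in $w$ is unique, except in four cases.

1. $w_p=C_y$. Then $z$ is some $\alpha_{t'}$, and (b) gives $t'=t$.
2. $w_p\in\{A'_r,O_r\}$. Then $z$ is some $\gamma'_{t'}$, and (b) gives $t'=t+1$.
3. $w_p\in\{A'_{y-1},O_{y-1}\}$ with $2\le y\le r$, or $w_p=\gamma_{t+1}$, in which case put $y=1$. Then $z\in\{A_y,O_y\}$. Now $p$ is inside $y$ exactly when $y\notin s$, so (a) leaves only the first letter of $F_y(s)$.
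4. $w_p=\alpha'_t$, lying in $F_x(s)$, say. Then $z$ is some $C'_y$, and (c) gives $y\in s$. By (a), $p$ is inside $y$. Among the elements of $s$ this is true only of $x$, so $y=x$.

In every case $z=w_{p+1}$.

Finally, reversing $w$, exchanging primed and unprimed partners, and replacing each index $y$ by $r+1-y$ leaves both $w$ and the statements (a)–(c) unchanged. So if $zw_p$ occurs in $w$, the same four cases give $z=w_{p-1}$. □

**Theorem 5.3.** *Let $n\ge28$ and $r=\lfloor(n-2)/13\rfloor$. Taking the maximum over all models of switching graphs on $n$ vertices,*
$$\frac{r!}{n}\le\max_J\tau(J)\le4\,(n^22^nn!)^2 .$$
*The maxima of $\tau$, $\mu$ and $\delta$ are all $2^{\Theta(n\log n)}$.*

*Proof.* By (1) and Proposition 5.1, only the first inequality remains to be proved. Extend $J_w$ to $n$ variables by adding independent ones. These can be marginalized out within any local calculus. So it suffices to show that $n|T|\ge r!$ for a local calculus containing a graph $G$ with $J(G)=J_w$.

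Put $i=\gamma_{r+1}$ and $j=\gamma'_{r+1}$. All states below are 0. Since $i\not\perp j\mid\varnothing$, some walk $\pi$ from $i$ to $j$ in $G$ yields a type. By Lemmas 4.4 and 5.2, its sequence of vertices has a trace $p_0,\dots,p_\ell$. This trace runs from the first position of $w$ to the last, and so visits every position.

Fix an interior position $p$, and choose $h$ with $p_h=p$. Eliminate the intermediate vertices of $U_\pi$, leaving $x_h$ until last. By Lemma 4.4(i), an edge between $x_0$ and $x_\ell$ results. By Fact 4.2 it cannot appear before the elimination of $x_h$. It therefore comes from edges $(x_0,\theta_p,x_h)$ and $(x_h,\eta_p,x_\ell)$ with $\theta_p*_0\eta_p\ne\varnothing$.

Apply Fact 4.2 to these two edges, and replace copies by their originals. We obtain two walks in $G$: a walk $\sigma_p$ from $i$ to $w_p$ yielding $\theta_p$, and a walk $\rho_p$ from $w_p$ to $j$ yielding $\eta_p$. Both inherit traces from $\pi$. That of $\sigma_p$ runs from the first position to $p$, and that of $\rho_p$ from $p$ to the last position.

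Suppose $(w_p,\theta_p)=(w_q,\theta_q)$. Then $\sigma_p$ followed by $\rho_q$ is a walk from $i$ to $j$ which yields a type. By Lemmas 4.4 and 5.2 it has a trace, again from the first position to the last. As a trace is determined by its first term, this one is at $p$ where the two walks meet. As it is also determined by its last term, it is at $q$ there. Hence $p=q$.

Thus $p\mapsto(w_p,\theta_p)$ is injective on a set of at least $r!$ positions, and $n|T|\ge r!$. □

## 6. The Markov property for switching graphs

Let $X=(X_i:i\in V)$ have distribution $P$, with each $X_i$ taking values in a standard Borel space. For $a\subseteq V$ write $X_a=(X_i:i\in a)$.

**Definition 6.1.** *$P$ is $G$-*Markov *if $X_a$ and $X_b$ are conditionally independent given $X_c$ for every statement $a\perp b\mid c$ of $J(G)$. It is* faithful *to $G$ if these are exactly the conditional independences which hold.*

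Given disjoint $m,c\subseteq V$ and a surjection $\varphi:V\setminus(m\cup c)\to V'$, let $P^{m,c,\varphi}_{x_c}$ denote the conditional distribution of $(X_{\varphi^{-1}v}:v\in V')$ given $X_c=x_c$.

**Theorem 6.2.** *Let $G$ be a switching graph.*

(i) *$P$ is $G$-Markov if and only if, for all $m$, $c$ and $\varphi$, the distribution $P^{m,c,\varphi}_{x_c}$ is $(G^{m\cdot c})^\varphi$-Markov for almost every $x_c$.*

(ii) *There is a regular Gaussian $P$, with vector-valued $X_i$, for which every $P^{m,c,\varphi}_{x_c}$ is faithful to $(G^{m\cdot c})^\varphi$. Thus no independence statement can be added to the conclusion of* (i).

*Proof.* Conditional independence given $X_{c\cup d}$ is equivalent to conditional independence given $X_d$ under almost every conditional distribution given $X_c=x_c$. Only finitely many statements are involved, so one null set serves for all. Theorem 3.4 now gives necessity in (i). For sufficiency, take $m$ and $c$ empty and $\varphi$ the identity.

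Every DAG has a faithful regular Gaussian distribution (see Richardson and Spirtes 2002). Apply this to the DAG which Theorem 4.6(iii) provides for $J(G)$, and let $X_i$ be the block of variables grouped into $i$. Then $P$ is faithful to $G$. Gaussian conditional covariances do not depend on $x_c$, so (ii) follows from Theorem 3.4. □

Koster's Theorem 4.2 corresponds to part (i) with $G$ an MC graph and $\varphi$ the identity.

## 7. Concluding remarks

Richardson and Spirtes (2002) showed that maximal ancestral graphs represent exactly the models derived from DAGs by marginalizing and conditioning. MC graphs have simpler operations, but represent further models which seemed to lack an interpretation. Theorem 4.6 shows that this conflict disappears once variables may be vectors. The models which admit local operations are then precisely those with a data generating process. The process we construct has many coordinates, and Theorem 5.3 shows that in general this is unavoidable.

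Several ingredients come from earlier work. Separation by walks is due to Koster (2002) and Studený (1998). Zhao (2024) develops an algebra of such walks, and Wienöbst *et al*. (2025) specify reachability problems in causal graphs by rule tables. Graphs with forbidden transitions are a standard object of graph theory (see Szeider 2003). Realizing each dependence on a path of its own and then taking a product is the method of Geiger and Pearl (1993). Saeed *et al*. (2020) use separation between groups of copies of variables to study mixtures of DAGs. The record in Proposition 5.1 is the latest appearance record of automata theory (Gurevich and Harrington 1982). To our knowledge, the characterization in Theorem 4.6 and the bounds in Theorem 5.3 are new.

The converse concerns the rules of Definition 4.1, which compose two edges at a time. It makes no claim about rules which inspect larger parts of the graph, such as those of Sadeghi (2016). Our results also concern conditional independence only, and not the other constraints which hidden variables impose. Finally, the constant in the exponent of Theorem 5.3 remains to be determined.
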